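# Selection of mixtures by ICL: hard labels overestimate the number of clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ICL criterion is the usual alternative to BIC when a mixture is fitted for clustering, and it is regarded as the more parsimonious of the two. It has two versions: the original one uses maximum a posteriori labels, and a later one uses the classification entropy. We prove that the original version is inconsistent in a very favourable setting. Take a correctly specified, well-separated mixture of at least two spherical normal distributions, or of linear regressions, with a common unknown variance. Then ICL selects too many components with probability tending to one. We also treat general mixtures, including GLM mixtures, on compact parameter sets. There the entropy version almost surely stops overestimating, whereas the behaviour of the original version is decided by the sign of an explicit function. When this function takes a negative value, no penalty of order $o(\sqrt n)$ restores consistency.

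*Keywords:* Classification likelihood, GLM, ICL, Model selection, Overfitted mixtures.

## 1. Introduction

Model-based clustering requires a choice of the number of mixture components. For BIC this choice is well understood. In correctly specified models with compact parameter sets, BIC is consistent (Keribin (2000), Gassiat and van Handel (2013)); see Gassiat and Naulet (2026) for a recent account of order estimation. In clustering, however, the ICL criterion of Biernacki, Celeux, and Govaert (2000) is often preferred. It corrects BIC by a measure of how uncertain the allocation of the observations is. The original criterion, $ICL_a$, computes this measure from the maximum a posteriori labels. It is the version used, for instance, in mclust (Scrucca et al. (2016)). The variant $ICL_b$ of McLachlan and Peel (2000) uses the entropy of the posterior probabilities.

The accepted picture is that ICL agrees with BIC when the components are well separated, and may select fewer components otherwise (Celeux, Frühwirth-Schnatter, and Robert (2019)). This picture rests on simulations. The theorems of Baudry (2015), and of Lopez and Milhaud (2014) for GLM mixtures, concern a third criterion, $ICL^*$, which abandons the maximum likelihood estimator (MLE). Lopez and Milhaud are looking for a criterion that does not overestimate the order, and they point out that the consistency of ICL itself is unproved.

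We address that question, and find that the answer depends on the version. The picture is correct for $ICL_b$ on compact parameter sets. It is false for $ICL_a$. For example, draw the data from
$$\tfrac12\mathcal N(-\mu,1)+\tfrac12\mathcal N(\mu,1),\qquad \mu\ne0,$$
and fit normal mixtures with a common unknown variance by unconstrained maximum likelihood. Whatever the value of $\mu$, $ICL_a$ prefers three components to two with probability tending to one. The same holds for all sufficiently separated mixtures of two or more spherical normal distributions with a common variance, in every dimension, and for mixtures of linear regressions. Unlike the inconsistency results of Miller and Harrison (2014) and Cai, Campbell, and Broderick (2021), this involves neither a nonparametric prior nor a misspecified model.

The cause is an interaction between two known phenomena. The classification likelihood is not stationary at the true parameter (Bryant and Williamson (1978)), so it responds to first order when the estimator moves. Also, the likelihood ratio of a normal mixture diverges because of remote components with very small weight (Hartigan (1985), Liu and Shao (2004)). We show that such a component lowers the fitted variance, which makes the allocation between the *genuine* components look more certain. The resulting gain exceeds both the cost of the new component and the BIC penalty.

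Section 2 describes how surplus components displace the others. Section 3 compares the two criteria for general mixtures on compact sets. Section 4 contains the main result, Theorem 2. Auxiliary results are proved in the appendices.

## 2. The overfitted maximum likelihood estimator

### 2.1. Context of mixtures

Let $Y_1,\dots,Y_n$ be i.i.d. with density $f^0$. The components are positive densities $\varphi_{\theta,\lambda}$. The parameter $\theta\in\Theta$ is specific to a component, while $\lambda\in\Lambda$ is shared and may be absent. Both sets are closed and convex. Let $\Psi_g$ be the set of $\psi=(\pi_1,\dots,\pi_g,\theta_1,\dots,\theta_g,\lambda)$, with weights in the closed simplex, and let $K_g$ be its dimension. Put
$$f_\psi=\sum_{i=1}^g\pi_i\varphi_{\theta_i,\lambda},\qquad \tau_i=\frac{\pi_i\varphi_{\theta_i,\lambda}}{f_\psi},\qquad Ent(\psi;y)=-\sum_{i=1}^g\tau_i(y)\ln\tau_i(y).$$
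The model is correctly specified: $f^0=f_{\psi^0}$ with $\psi^0\in\Psi_k$. The weights $\pi_i^0$ are positive, the $\theta_i^0$ are distinct, and $\theta_i^0,\lambda^0$ are interior points. We write $\varphi_\theta$ for $\varphi_{\theta,\lambda^0}$. Expectations under $f^0$ and $\varphi_\theta$ are denoted by $\mathbb E$ and $\mathbb E_\theta$.

Let $\hat\psi_g$ be any global maximizer of $L(\psi)=\prod_jf_\psi(Y_j)$ on $\Psi_g$, and let $LR_n(\psi)=\ln L(\psi)-\ln L(\psi^0)$. The classification log-likelihood at the maximum a posteriori labels, and its conditional version, are
$$\ln L_c(\psi)=\sum_{j=1}^n\max_i\ln\{\pi_i\varphi_{\theta_i,\lambda}(Y_j)\},$$
$$\ln L_{cc}(\psi)=\sum_{j=1}^n\sum_{i}\tau_i(Y_j)\ln\{\pi_i\varphi_{\theta_i,\lambda}(Y_j)\}=\ln L(\psi)-\sum_{j=1}^nEnt(\psi;Y_j).$$
They satisfy $L_{cc}\le L_c\le L$.

We write $\mathbb P_n$ for the empirical measure and $\mathbb G_nh=\sqrt n(\mathbb P_nh-\mathbb Eh)$. The norm and scalar product of $L^2(f^0)$ are $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$. The constant $C$ may change from line to line.

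### 2.2. Displacement of the main components

We parametrize $k$ components without constraining their total weight. For $\eta=(a_1,\dots,a_k,\theta_1,\dots,\theta_k,\lambda)$, set
$$\gamma_i(\eta;y)=a_i+\ln\varphi_{\theta_i,\lambda}(y),\qquad m_\eta=\sum_{i=1}^ke^{\gamma_i},\qquad s_\eta=\nabla\ln m_\eta,$$
$$\ell_n(\eta)=\sum_j\ln m_\eta(Y_j)-n\sum_ie^{a_i},\qquad \ln L_c(\eta)=\sum_j\max_i\gamma_i(\eta;Y_j).$$
Let $\eta^0$ and $\hat\eta$ correspond to $\psi^0$ and $\hat\psi_k$. Let $i^*(y)=\arg\max_i\gamma_i(\eta^0;y)$ be the Bayes label, and put
$$s=s_{\eta^0},\qquad I=\mathbb E[ss^T],\qquad c=\mathbb E[\nabla\gamma_{i^*(Y)}(\eta^0;Y)],\qquad b=\mathbb E[s]-c.$$
The vector $b$ is the gradient at $\eta^0$ of the allocation cost $\mathbb E[-\ln\max_i\tau_i]$.

**Assumption 1.** *The sets $\Theta$ and $\Lambda$ are compact, and the following hold.*

*(i) $\ln\varphi_{\theta,\lambda}(y)$ is $C^3$ in $(\theta,\lambda)$. Its derivatives of order $0,1,2$ are bounded by some $H(y)\ge1$ with $\mathbb EH^2<\infty$. The identity $\int\varphi_{\theta,\lambda}=1$ can be differentiated twice under the integral.*

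*(ii) For all $\theta\in\Theta$ and all $\eta$ near $\eta^0$ with shared parameter $\lambda$, we have $\varphi_{\theta,\lambda}/m_\eta\le R$, where $\mathbb E[RH]<\infty$.*

*(iii) A finite mixture equals $f^0$ only if it has the same $\lambda$ and the same mixing distribution. The matrix $I$ is invertible, and $i^*(Y)$ is almost surely unique.*

For $g>k$, split $\hat\psi_g$ into $k$ *main* components, with parameter $\tilde\eta$, and *surplus* components with weights $\epsilon_l$ and parameters $\theta_l$, $l>k$. Let $\rho_{lj}$ be the fitted posterior probability that $Y_j$ comes from component $l$.

The MLE also maximizes $\ln L(\psi)-n\sum_i\pi_i$ over all nonnegative weights, since the best common rescaling of the weights makes their sum one. If $\tilde\eta$ is an interior point, the first-order conditions for this problem give
$$\sum_j\rho_{lj}=n\epsilon_l,\qquad D:=\nabla\ell_n(\tilde\eta)=\sum_{l>k}\sum_j\rho_{lj}\big\{s_{\tilde\eta}(Y_j)-\nabla_\eta\ln\varphi_{\theta_l,\tilde\lambda}(Y_j)\big\}.\tag{1}$$
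Only the $\lambda$-coordinates of the last gradient can be nonzero.

**Lemma 1.** *Under Assumption 1, suppose that $\tilde\eta$ and $\hat\eta$ tend to $\eta^0$. Then*
$$n(\tilde\eta-\hat\eta)=-I^{-1}D+o(|D|),\qquad \ln L_c(\tilde\eta)-\ln L_c(\hat\eta)=-c^TI^{-1}D+o(|D|).$$
*This holds almost surely along every subsequence where the hypothesis holds, and it also holds in probability.*

*Proof.* The Hessian of $\ln m_\eta$ is dominated by $CH^2$. Hence $n^{-1}\nabla^2\ell_n\to-I$ uniformly on shrinking neighbourhoods of $\eta^0$. Since $\nabla\ell_n(\hat\eta)=0$, the first expansion follows.

Next consider the supremum, over $\eta\ne\eta'$ within distance $\delta$ of $\eta^0$, of
$$\frac{|\max_i\gamma_i(\eta';y)-\max_i\gamma_i(\eta;y)-(\eta'-\eta)^T\nabla\gamma_{i^*(y)}(\eta^0;y)|}{|\eta'-\eta|}.$$
It is at most $CH(y)$, and it tends to zero with $\delta$ whenever $i^*(y)$ is unique. By dominated convergence and the law of large numbers, $\ln L_c(\tilde\eta)-\ln L_c(\hat\eta)=n(c+o(1))^T(\tilde\eta-\hat\eta)$. □

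## 3. Two selection criteria: $ICL_a$ and $ICL_b$

### 3.1. Previous works on ICL criteria

We keep the names used by Lopez and Milhaud (2014), but change the sign so that the criteria are maximized:
$$ICL_a(g)=\ln L_c(\hat\psi_g)-K_gu_n,\qquad ICL_b(g)=\ln L_{cc}(\hat\psi_g)-K_gu_n.$$
The standard choice is $u_n=\frac12\ln n$. We allow any $u_n>0$ with $u_n=o(n)$. Fix $G>k$, and let $\hat g_a$ and $\hat g_b$ be the maximizers over $\{1,\dots,G\}$.

Baudry (2015) observes that the two versions seem to behave alike. His theory, like that of Lopez and Milhaud, replaces $\hat\psi_g$ by the maximizer of $L_{cc}$ and keeps the weights away from zero. Its target is the order that maximizes the expected contrast, which need not be $k$. Marbac and Sedki (2017) prove consistency of a related criterion for variable selection, with the number of components known. We know of no earlier result deciding whether $\hat g_a$ or $\hat g_b$ can exceed $k$ asymptotically.

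### 3.2. Consistency and inconsistency on compact sets

Let $\mathbf 1$ be the vector with ones in the $a$-coordinates and zeros elsewhere. Since $\mathbf 1^Ts=1$, we have $\mathbb E[s]=I\mathbf 1$. Define the continuous function
$$J(\theta)=c^TI^{-1}\mathbb E_\theta[s]=1-b^TI^{-1}\mathbb E_\theta[s].$$
It will be the net cost in $\ln L_c$ of one unit of surplus mass at $\theta$. The term $1$ is the price of the weight taken from the main components, and the other term is the effect of their displacement.

The $a_i$-coordinate of $s$ is $\tau_i$, so the corresponding column of $I$ is $\pi_i^0\mathbb E_{\theta_i^0}[s]$. Therefore
$$J(\theta_i^0)=\mathbb P(i^*(Y)=i)/\pi_i^0\ge0.\tag{2}$$

The negative result requires a strong identifiability condition, of the kind used by Chen (1995) and Keribin (2000).

**Assumption 2.** *(i) For $\theta\in\Theta$ and $\lambda$ near $\lambda^0$, the derivatives of $\varphi_{\theta,\lambda}$ of order $0$ to $3$ are bounded by $Ff^0$, with $\mathbb EF^2<\infty$.*

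*(ii) Let $i\le k$, let $\theta\ne\theta'$ differ from all the $\theta_l^0$, and let $A$ be positive semidefinite. If*
$$u^T\nabla m_{\eta^0}+\operatorname{tr}(A\nabla_\theta^2\varphi_{\theta_i^0})+\beta\varphi_\theta+\beta'\varphi_{\theta'}=0\quad\text{a.e.},$$
*then $u$, $A$, $\beta$ and $\beta'$ all vanish.*

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(i) Almost surely, $\hat g_b\le k$ for all large $n$.*

*(ii) If $\min_\Theta J>0$, then almost surely $\hat g_a\le k$ for all large $n$.*

*(iii) If $\min_\Theta J<0$, Assumption 2 holds and $u_n=o(\sqrt n)$, then*
$$\liminf_{n\to\infty}\mathbb P\big(ICL_a(k+1)>ICL_a(k)\big)>0.$$

*(iv) If $\mathbb E[Ent(\psi^0;Y)]<\inf_{\psi\in\Psi_{k-1}}KL(f^0,f_\psi)$, then almost surely $\hat g_a,\hat g_b\ge k$ for all large $n$. In particular, $ICL_b$ is then strongly consistent.*

*Proof.* The summands of $\ln L$, $\ln L_c$ and $\ln L_{cc}$ are continuous in $\psi$ and dominated by $H+C$. The uniform strong law therefore applies to all three. Part (iv) follows from it and from $L_{cc}\le L_c\le L$. It also follows that, for $g\ge k$, every limit point of $\hat\psi_g$ represents $f^0$. In particular $\hat\eta\to\eta^0$, after relabelling.

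Fix $g>k$. For (i) and (ii), it suffices to show that the relevant contrast is eventually no larger at $\hat\psi_g$ than at $\hat\psi_k$. By compactness, we may argue along a subsequence on which $\hat\psi_g\to\psi^\infty$.

**Step 1: a true component is split.**
Suppose that $\psi^\infty$ has more than $k$ positive weights. Then some true component $i$ is divided into identical pieces of positive weight. This leaves the density unchanged and strictly increases the entropy.

It also weakly decreases $\max_l\pi_l\varphi_{\theta_l}$, and does so strictly on $\{i^*=i\}$. In case (ii), this event has positive probability by (2). In both cases, the difference of the contrasts divided by $n$ has a negative limit.

**Step 2: the surplus weights vanish.**
Otherwise, take as main components the $k$ components whose limiting weights are positive. Then $\tilde\eta\to\eta^0$ and $\epsilon=\sum_{l>k}\epsilon_l\to0$. If $\epsilon=0$, then (1) and Lemma 1 give $\tilde\eta=\hat\eta$, and the contrasts coincide. Assume that $\epsilon>0$.

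The functions $(\varphi_{\theta_l,\lambda}/f_\psi)(s_\eta-\nabla_\eta\ln\varphi_{\theta_l,\lambda})$ are continuous in $\psi$ and dominated by $CRH$ near $\psi^\infty$. The uniform strong law and (1) yield
$$D=n\sum_{l>k}\epsilon_l\,\mathbb E_{\theta_l}[s]+o(n\epsilon).$$
Since $\max_ie^{\gamma_i}\ge m_\eta/k$,
$$0\le\ln L_c(\hat\psi_g)-\ln L_c(\tilde\eta)\le k\epsilon\sum_jR(Y_j)\mathbf 1_{k\epsilon R(Y_j)>1}=o(n\epsilon).$$
Lemma 1 now gives
$$\ln L_c(\hat\psi_g)-\ln L_c(\hat\psi_k)=-n\sum_{l>k}\epsilon_lJ(\theta_l)+o(n\epsilon),\tag{3}$$
which proves (ii).

For (i), put $q(\eta;y)=\sum_{i\le k}\gamma_ie^{\gamma_i}/m_\eta$. Near $\eta^0$ we have $|q|\le CH$ and $|\nabla q|\le CH^2$. Let $\rho_j=\sum_{l>k}\rho_{lj}$, so that $\rho_j\le\epsilon R(Y_j)$. The contribution of $Y_j$ to $\ln L_{cc}(\hat\psi_g)$ is
$$(1-\rho_j)q(\tilde\eta;Y_j)+\sum_{l>k}\rho_{lj}\ln\{\epsilon_l\varphi_{\theta_l,\tilde\lambda}(Y_j)\}\le q(\tilde\eta;Y_j)+\rho_j\ln\epsilon+C\epsilon R(Y_j)H(Y_j).$$
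Now $\sum_j\rho_j=n\epsilon$, and $|\tilde\eta-\hat\eta|\le C\epsilon$ by Lemma 1. Hence, eventually,
$$\ln L_{cc}(\hat\psi_g)-\ln L_{cc}(\hat\psi_k)\le n\epsilon(\ln\epsilon+C)<0.\tag{4}$$

**Step 3: the MLE visits the region where $J<0$.**
Choose $\theta_*$ with $J(\theta_*)<0$. Choose a closed ball $B$ around it such that $J\le J(\theta_*)/2$ on $B\cap\Theta$. By (2), $B$ contains no $\theta_i^0$. We use the notation $\chi,h_\psi,\mathcal H,h_*,\zeta$ of Lemma B1.

Let $\mathbb G$ be the Gaussian limit of $\mathbb G_n$ on $\mathcal H$, and choose $M$ with $\mathbb P(\sup_{\mathcal H}|\mathbb Gh|<M)>0$. By the Cameron–Martin theorem, shifting $\mathbb G$ by $t\langle\cdot,h_*\rangle$ gives an equivalent law. So for every $t$, the portmanteau theorem shows that the events
$$E_n=\Big\{\sup_{h\in\mathcal H}|\mathbb G_nh-t\langle h,h_*\rangle|<M\Big\}$$
satisfy $\liminf\mathbb P(E_n)>0$.

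Take $t>M$, and write $\hat h=h_{\hat\psi_{k+1}}$ and $\hat w=\sqrt n\chi(\hat\psi_{k+1})$. Compare the MLE with the mixture $(1-\epsilon)f^0+\epsilon\varphi_{\theta_*}$ for which $\sqrt n\chi=t-M$. On $E_n$, Lemma B1(ii) gives
$$\hat w\,\mathbb G_n\hat h-\hat w^2/2\ge(t-M)^2/2-o_P(1).$$
Consequently $\mathbb G_n\hat h\ge t-M-o_P(1)$, and $\hat w(t+M)\ge(t-M)^2/2-o_P(1)$. Fix $t$ large. On $E_n$, outside an event of vanishing probability, we obtain
$$\langle\hat h,h_*\rangle\ge1-3M/t\ge1-\zeta,\qquad\hat w\ge1.$$

By Lemma B1(iii), the MLE then has a component in $B$ with weight $\epsilon\ge\zeta/\sqrt n$. Consistency forces this weight to vanish and the other $k$ components to converge to the true ones. So (3) applies, and its right-hand side is at least $\zeta|J(\theta_*)|\sqrt n/4$. This dominates the penalty and proves (iii). □

**Remark 1:** formulas (3) and (4) explain the difference between the criteria. Both can gain an amount of order $n\epsilon$ from the displacement of the main components. The entropy charges $n\epsilon\ln(1/\epsilon)$ for the surplus mass, whereas hard labels charge only $n\epsilon$.

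**Remark 2:** suppose that the covariates are bounded and give no mass to any hyperplane through the origin, and that the Bayes rule has no ties. Poisson regressions with log link and response $z$ then satisfy both assumptions on compact sets. One can take $H=C(1+z)^2$ and $R=F=Ce^{Cz}$, and identifiability follows from the linear independence of the sequences $z^rt^z$. Normal regressions with a common variance are treated next.

## 4. Application to normal mixtures and mixtures of linear regressions

### 4.1. Description of the framework

Let $Y=(Z,X)$, with response $Z\in\mathbb R^d$ and covariates $X\in\mathbb R^p$. Densities are taken with respect to the product of Lebesgue measure and the law of $X$. The components are
$$\varphi_{\theta,\lambda}(y)=(2\pi v)^{-d/2}\exp\Big(-\frac{|z-\theta x|^2}{2v}\Big),\qquad v=e^\lambda,\quad\lambda\in\mathbb R.$$
The $d\times p$ matrix $\theta$ has Frobenius norm $|\theta|\le T$, where $\max_i|\theta_i^0|<T\le\infty$. The case $T=\infty$ is unconstrained maximum likelihood. After rescaling, the true variance is one. Thus $Z=\theta_U^0X+\xi$, where the label $U$, the covariates $X$ and the standard normal vector $\xi$ are independent.

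**Assumption 3.** *We have $k\ge2$, $|X|\le1$, and $\mathbb P(u^TX=0)=0$ for every $u\ne0$. Moreover, either $d\le2$ or $X\equiv1$.*

This covers spherical normal mixtures in every dimension. It also covers scalar regressions on bounded covariates that have a joint density, with or without an intercept. By compactness of the unit sphere,
$$\nu(\delta):=\sup_{|\theta|=1}\mathbb P(|\theta X|\le\delta)\longrightarrow0\qquad(\delta\to0).$$

For $n>gp$, the MLE exists almost surely, even if $T=\infty$. Indeed, no $g$ linear maps interpolate the data, so $\lambda$ stays bounded along a maximizing sequence. Along a subsequence, a diverging $\theta_i$ can be replaced by its restriction to the span of those $X_j$ at which $\theta_iX_j$ stays bounded, with no loss in the limit.

Lemma B2 shows that, for $g\ge k$, the fitted $\lambda$ eventually lies in a fixed compact interval. On such an interval, and for $T<\infty$, Assumptions 1 and 2 hold with
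$$H=C(1+|z|^2),\qquad R=Ce^{C|z|},\qquad F=Ce^{|z|^2/8}.$$
To check identifiability, note that finitely many distinct matrices $\theta$ give distinct means $\theta x$ for almost every $x$. The tails determine $v$, and Gaussian densities with a common variance and distinct means are linearly independent over the polynomials in $z$. In Assumption 2(ii), this first gives $\beta=\beta'=0$. The quadratic coefficient of a component $l\ne i$, which exists because $k\ge2$, gives $u_\lambda=0$. That of component $i$ then gives $A=0$, and finally $u=0$.

Let $e_\lambda$ be the basis vector of the coordinate $\lambda$, and define
$$\kappa=-c^TI^{-1}e_\lambda=b^TI^{-1}e_\lambda.$$
This is the derivative of the allocation cost with respect to $\lambda$ when the other parameters are refitted.

### 4.2. Inconsistency with probability tending to one

**Theorem 2.** *Suppose that Assumption 3 holds and that $\kappa>0$. Let $T=T_n\to\infty$, the value $T_n=\infty$ being allowed. Then*
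$$\frac{\ln L_c(\hat\psi_{k+1})-\ln L_c(\hat\psi_k)}{\ln n+\sqrt n\,e^{-3T_n^2}}\longrightarrow+\infty\quad\text{in probability}.$$
*In particular, if $u_n=O(\ln n)$, then $\mathbb P(ICL_a(k+1)>ICL_a(k))\to1$ and $\mathbb P(\hat g_a=k)\to0$.*

*Proof.* The first step shows that the surplus component escapes to infinity. The second bounds the gain in $\ln L_c$ in terms of a quantity $V$ that measures the decrease in the fitted variance. The last two steps show that $V/\ln n\to\infty$, which amounts to proving that the surplus component does not merely fit a few outliers. Inequalities between random quantities are understood to hold outside events of vanishing probability.

**Step 1: the surplus component is remote.**
By Lemma B3, $LR_n(\hat\psi_{k+1})\to\infty$ in probability. By Lemmas B1 and B2, the maximum of $LR_n$ over mixtures with $k+1$ components in a fixed ball is $O_P(1)$. Hence the fitted component of largest norm, denoted by $\theta$, satisfies $|\theta|\to\infty$ in probability.

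Take this component as the surplus one, and let $\epsilon$ be its weight. Lemma B2 gives $\epsilon\to0$ and $\tilde\eta,\hat\eta\to\eta^0$ in probability. The model with $k$ components is regular, so
$$\hat\eta-\eta^0=O_P(n^{-1/2}),\qquad\ell_n(\tilde\eta)\le\ell_n(\hat\eta)=\ell_n(\eta^0)+O_P(1).$$
Put
$$\omega_j=\frac{\epsilon\varphi_{\theta,\tilde\lambda}(Y_j)}{m_{\tilde\eta}(Y_j)},\qquad\rho_j=\frac{\omega_j}{1+\omega_j},\qquad Q=\sum_j\{\ln(1+\omega_j)-\rho_j\}.$$
Since $\sum_j\rho_j=n\epsilon$, we have exactly $LR_n(\hat\psi_{k+1})=\ell_n(\tilde\eta)-\ell_n(\eta^0)+Q$. Using also $\ln(1+\omega_j)\le\omega_j$, we get
$$LR_n(\hat\psi_{k+1})-O_P(1)\le Q\le\sum_j\rho_j\omega_j\le n\epsilon\max_j\omega_j.\tag{5}$$
In particular, $Q\to\infty$ in probability and $\epsilon>0$.

**Step 2: the variance is displaced.**
Bound $m_{\tilde\eta}$ below by one of its components. As $\tilde v\to1$, this gives
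$$\rho_j\le\omega_j\le C\epsilon\,e^{(|\theta X_j|+C)|Z_j|/\tilde v}\le C\epsilon\exp\big(3|\theta X_j|^2+|Z_j|^2/5\big).\tag{6}$$
Define
$$W=\sum_j\rho_j|\theta X_j|^2,\qquad V=\frac1{2\tilde v}\sum_j\rho_j\big(|Z_j|^2-|Z_j-\theta X_j|^2\big).$$
Replacing $\theta$ by $t\theta$ with $0\le t\le1$ cannot increase the likelihood. Differentiating at $t=1$ gives $\sum_j\rho_j(Z_j-\theta X_j)^T\theta X_j\ge0$. Hence $V\ge W/(2\tilde v)$.

For fixed $t>0$, combine (6), the Cauchy–Schwarz inequality and Proposition A1:
$$\sum_j\rho_j\mathbf 1_{|\theta X_j|\le t}\le Ce^{3t^2}n\epsilon\,\big(\mathbb P_ne^{2|z|^2/5}\big)^{1/2}\big(\nu(t/|\theta|)+o_P(1)\big)^{1/2}=o_P(n\epsilon).$$
Thus $W\ge t^2n\epsilon(1-o_P(1))$ for every $t$, that is, $n\epsilon=o_P(W)$.

Next separate the indices with $|Z_j|\le10|\theta X_j|$ from the others, and apply (6) to the others:
$$\sum_j\rho_j(1+|Z_j|)\le n\epsilon+10\sqrt{n\epsilon W}+C\epsilon\sum_je^{|Z_j|^2/4}=o_P(V).$$
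Near $\eta^0$ we have $s_\eta(y)=e_\lambda|z|^2/(2v)+O(1+|z|)$. So (1) reads $D=(e_\lambda+o_P(1))V$, and Lemma 1 yields
$$\ln L_c(\hat\psi_{k+1})-\ln L_c(\hat\psi_k)\ge\ln L_c(\tilde\eta)-\ln L_c(\hat\eta)=(\kappa+o_P(1))V.\tag{7}$$

When $T_n$ is finite, (5) and (6) also give $Q\le\sum_j\omega_j^2=O_P(n\epsilon^2e^{6T_n^2})$. Since $Q\to\infty$, it follows that $\sqrt ne^{-3T_n^2}=o_P(V)$.

It remains to prove that $\ln n=o_P(V)$. Fix $M$ and let $E_n=\{V\le M\ln n\}$. We work on $E_n$ for the rest of the proof, and show that $\mathbb P(E_n)\to0$. Constants may now depend on $M$.

**Step 3: on $E_n$, the surplus component has bounded size.**
By Step 2, $W\le3M\ln n$ and $n\epsilon\le\ln n$. Lemma 1 gives $\tilde\eta-\eta^0=O_P(n^{-1/2})$. Since $\max_j|Z_j|^2\le(2+o_P(1))\ln n$, we get $m_{\tilde\eta}(Y_j)\ge f^0(Y_j)/2$ for all $j$.

Let $\bar\varphi_\vartheta$ be the component density with parameter $\vartheta$ and variance $5/4$, and let $\bar r_\vartheta=\bar\varphi_\vartheta/f^0$. Then
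$$\omega_j\le C\epsilon\,\bar r_\theta(Y_j),\qquad\mathbb E[\bar r_\vartheta\mid X]=1,\qquad\bar r_\vartheta(y)\le C\exp\big(3|\vartheta x|^2+|z|^2/5\big).\tag{8}$$
If $|\theta|^2\le(\ln n)/10$, then (5) and (8) give $Q\le n^{-3/10+o_P(1)}$. Since $Q\to\infty$, we may assume that $|\theta|^2>(\ln n)/10$.

For $0<\delta<1$, consider the functions $\bar r_\vartheta\mathbf 1\{|\vartheta x|^2\le\delta^2(\ln n)/10\}$. They form a VC-subgraph class whose index is bounded in $n$, with envelope $Cn^{3/10}e^{|z|^2/5}$. By Proposition A1 and (8),
$$\sum_j\rho_j\mathbf 1\{|\theta X_j|^2\le\delta^2(\ln n)/10\}\le Cn\epsilon\{\nu(\delta)+O_P(n^{-1/5})\}.$$
For a small fixed $\delta$, this is at most $n\epsilon/2$. Therefore $W\ge n\epsilon\delta^2(\ln n)/20$, and so
$$n\epsilon\le C.\tag{9}$$

**Step 4: a component of bounded size gains too little likelihood.**
We have $f^0(Y_j)\ge C^{-1}e^{-|\xi_j|^2/2}$. By (8) and (9),
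$$\omega_j\le\frac Cn\,\bar r_\theta(Y_j)\le\frac Cn\exp\Big(\frac{|\xi_j|^2}2-\frac25|Z_j-\theta X_j|^2\Big).\tag{10}$$
If $d\le2$, then $\max_je^{|\xi_j|^2/2}=O_P(n)$. Hence (5), (9) and (10) give $Q=O_P(1)$ on $E_n$. This forces $\mathbb P(E_n)\to0$.

Now let $X\equiv1$, with $d$ arbitrary. By (5) and (9), some $\omega_j$ is at least one. Chi-squared tail bounds give $\max_j|\xi_j|^2\le2\ln n+d\ln\ln n$. For an index with $\omega_j\ge1$, (10) therefore implies
$$|\xi_j|^2\ge2\ln n-C,\qquad|Z_j-\theta|^2\le C\ln\ln n.$$
So $\theta$ lies in the shell $\big||\theta|-\sqrt{2\ln n}\big|\le\ln\ln n$. For large $n$ this is impossible if $T_n<\sqrt{\ln n}$, so suppose that $T_n\ge\sqrt{\ln n}$.

Cover the shell by $(\ln n)^{(d-1)/2+o(1)}$ deterministic unit cubes $S$. The function $\bar r_S=\sup_{\vartheta\in S}\bar r_\vartheta$ has mean $\int\sup_{\vartheta\in S}\bar\varphi_\vartheta\le C$, and
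$$e^Q\le\sum_S\prod_{j=1}^n\Big(1+\frac Cn\,\bar r_S(Y_j)\Big).$$
Each product has bounded expectation. Markov's inequality gives
$$Q\le\Big(\frac{d-1}2+o_P(1)\Big)\ln\ln n\quad\text{on }E_n.$$
On the other hand, (5) and Lemma B3(ii) give $Q\ge(\frac d2-\frac14)\ln\ln n-O_P(1)$. Hence $\mathbb P(E_n)\to0$, and (7) completes the proof. □

### 4.3. Symmetric mixtures and well-separated mixtures

Define the separation and the Bayes error by
$$\Delta=\operatorname{ess\,inf}\min_{i\ne l}|(\theta_i^0-\theta_l^0)X|,\qquad\alpha=\mathbb P(i^*(Y)\ne U)>0.$$
The next proposition is proved in Appendix C.

**Proposition 1.** *Suppose that Assumption 3 holds.*

*(i) If $X\equiv1$, $k=2$ and $\pi_1^0=\pi_2^0$, then $\kappa>0$ whatever the separation.*

*(ii) Fix $d$, $k$, the law of $X$ and a lower bound $\pi_->0$ on the true weights. Then $\kappa=(4/d+o(1))\alpha$ as $\Delta\to\infty$, uniformly in the true parameter. Moreover, there is $\Delta_0$ such that, for $\Delta\ge\Delta_0$, we have $\kappa>0$ and, almost surely, $\hat g_a,\hat g_b\ge k$ for all large $n$. This holds for fixed $T$ and for $T=T_n\to\infty$.*

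Part (i) and Theorem 2 give the example of the introduction. Part (ii) gives the following.

**Corollary 1.** *Suppose that Assumption 3 holds and that $\Delta\ge\Delta_0$.*

*(i) For the unconstrained MLE and the standard penalty, $\mathbb P(\hat g_a>k)\to1$.*

*(ii) For every $u_n=o(\sqrt n)$, $\ \lim_{T\to\infty}\liminf_{n\to\infty}\mathbb P(\hat g_a>k)=1$.*

*(iii) For every finite $T$, almost surely $\hat g_b=k$ for all large $n$.*

*Proof.* Proposition 1 excludes underestimation. Then (i) follows from Theorem 2, and (iii) from Theorem 1(i). If (ii) failed, there would be $T_m\to\infty$ and $n_m\uparrow\infty$ along which $\mathbb P(\hat g_a>k)$ stays away from one. We could choose $n_m$ so large that $u_{n_m}\le\sqrt{n_m}e^{-3T_m^2}$, which contradicts Theorem 2. □

**Remark 3:** for finite $T$, Lemma B1 shows that BIC prefers $k$ to $k+1$ with probability tending to one. So when $G=k+1$ and $T$ is large, $ICL_a$ selects *more* components than BIC with asymptotic probability close to one.

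**Remark 4:** we have $J(\theta)=-\frac\kappa2\mathbb E|\theta X|^2+O(1+|\theta|)$. Heuristically, for a separated location mixture, a surplus component becomes profitable at a distance of order $\kappa^{-1/2}$ from the true means. The sample only extends to a distance of about $\sqrt{2\ln n}$. One should therefore expect the effect to require very large samples, which would explain why simulations have not revealed it.

## Conclusion

The two versions of ICL are not asymptotically equivalent. On compact parameter sets, the entropy version gives the protection against overestimation that is expected of it, with no lower bound on the fitted weights. The original version can overestimate with probability tending to one, although the model is correct and the clusters are well separated. From the point of view of consistency, the entropy version is the one to use.

Our results concern global maximizers of the likelihood, and we make no claim about local maxima returned by EM or about moderate sample sizes. We have not treated the boundary case $\min J=0$, the entropy version with $T=\infty$, or the analogue of Theorem 2 for general covariance matrices. It would also be interesting to know whether $ICL_a$ eventually selects the largest order on offer.

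## Appendix A. Empirical processes

We use the following known results. Numbers in brackets refer to van der Vaart and Wellner (1996).

**Proposition A1.** *Suppose that the subgraphs of a parametric class $\mathcal F$ are described by one finite formula built from arithmetic operations, $\exp$, $\ln$ and inequalities. Then $\mathcal F$ is a VC-subgraph class (Wilkie (1996), Laskowski (1992)). Let $F$ be an envelope. If $\mathbb EF<\infty$, the class is Glivenko–Cantelli. Moreover $\mathbb E\sup_{h\in\mathcal F}|\mathbb G_nh|\le C\|F\|_2$, where $C$ depends only on the VC index [2.4.3, 2.6.7, 2.14.1].*

**Proposition A2.** *A class that is Lipschitz in a bounded Euclidean parameter, with square integrable envelope and Lipschitz constant, is Donsker [2.5.6, 2.7.11]. So is its closed symmetric convex hull [2.10.2, 2.10.3]. The squares of a Donsker class with square integrable envelope form a Glivenko–Cantelli class [2.10.14].*

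**Proposition A3** (Bentkus (2003))**.** *Let $V_1,\dots,V_n$ be i.i.d. centred vectors in $\mathbb R^M$ with identity covariance. On every convex set, the law of $n^{-1/2}\sum_jV_j$ differs from the standard normal law by at most $CM^{1/4}\mathbb E|V_1|^3/\sqrt n$, where $C$ is universal.*

## Appendix B. The likelihood ratio of the overfitted model

Let $\Psi^0=\{\psi\in\Psi_{k+1}:f_\psi=f^0\}$. Put $\chi(\psi)=\|f_\psi/f^0-1\|_2$ and, when this is nonzero, $h_\psi=(f_\psi/f^0-1)/\chi(\psi)$. The first two parts of the next lemma follow the method of Gassiat (2002) and Azaïs, Gassiat, and Mercadier (2009).

**Lemma B1.** *Under Assumptions 1 and 2, $\Psi^0$ has a neighbourhood $\mathcal N$ with the following properties.*

*(i) The class $\mathcal H=\{h_\psi:\psi\in\mathcal N\setminus\Psi^0\}$ is Donsker, with envelope $CF$.*

*(ii) Write $w=\sqrt n\chi(\psi)$. Uniformly over $\psi\in\mathcal N$ with $LR_n(\psi)\ge0$, both $w$ and $LR_n(\psi)$ are $O_P(1)$. Uniformly for bounded $w$,*
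$$LR_n(\psi)=w\,\mathbb G_nh_\psi-w^2/2+o_P(1).$$

*(iii) Let $\theta_*$ differ from all the $\theta_i^0$, let $B$ be a ball around it, and let $h_*$ be the normalization of $\varphi_{\theta_*}/f^0-1$. There is $\zeta>0$ such that every $\psi$ within distance $\zeta$ of $\Psi^0$ with $\langle h_\psi,h_*\rangle\ge1-\zeta$ has a component in $B$ of weight at least $\zeta\chi(\psi)$.*

*Proof.* Assign each $\theta_l$ to a nearest $\theta_i^0$, and let $S_i$ be the set of indices assigned to $i$. Near $\Psi^0$, one set $S_i$ has two elements and the others have one. Define
$$N=|\lambda-\lambda^0|+\sum_{i=1}^k\Big\{\Big|\sum_{l\in S_i}\pi_l-\pi_i^0\Big|+\Big|\sum_{l\in S_i}\pi_l(\theta_l-\theta_i^0)\Big|+\sum_{l\in S_i}\pi_l|\theta_l-\theta_i^0|^2\Big\}.$$
Expand $f_\psi$ with integral remainders, first in $\lambda$ (remainder of order one) and then in each $\theta_l$ (remainder of order two). This shows that $(f_\psi/f^0-1)/N$ lies in a fixed multiple of the closed symmetric convex hull of the derivatives of $\varphi_{\theta,\lambda}/f^0$ of order at most two. By Proposition A2, this hull is Donsker, and it has envelope $CF$. In particular $\chi\le CN$.

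Consider any sequence $\psi\notin\Psi^0$ approaching $\Psi^0$. In a cell with one element, the quadratic term of $N$ is negligible compared with the linear term. In the cell $S_i$ with two elements, at least one parameter tends to $\theta_i^0$. Along a subsequence, $(f_\psi-f^0)/N$ therefore converges pointwise to
$$u^T\nabla m_{\eta^0}+\operatorname{tr}(A\nabla_\theta^2\varphi_{\theta_i^0})+\beta\big\{\varphi_\theta-\varphi_{\theta_i^0}-(\theta-\theta_i^0)^T\nabla_\theta\varphi_{\theta_i^0}\big\}.\tag{B.1}$$
Here $A$ is positive semidefinite, and $(u,A,\beta)\ne0$ because of the normalization by $N$. The last term occurs only if the second parameter of $S_i$ tends to a point $\theta$ that is not a true parameter. In that case $\beta$ is the limit of its weight divided by $N$. After division by $f^0$, the convergence also holds in $L^2(f^0)$, by domination.

By Assumption 2(ii), (B.1) is not zero. Hence $\chi\ge N/C$ near $\Psi^0$, which proves (i).

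If in addition $h_\psi\to h_*$, then (B.1) is a positive multiple of $\varphi_{\theta_*}-f^0$. Since $f^0=\mathbf 1^T\nabla m_{\eta^0}$, Assumption 2(ii) forces $\theta=\theta_*$ and $\beta>0$. This proves (iii), by contradiction.

For (ii), the inequality $\ln(1+t)\le t-t_-^2/2$ gives
$$LR_n(\psi)\le w\,\mathbb G_nh_\psi-\tfrac12w^2\,\mathbb P_n(h_\psi)_-^2.$$
The functions in $\mathcal H$ are centred, have norm one and share a square integrable envelope. Hence $\inf_{\mathcal H}\mathbb Eh_->0$. By the uniform law of large numbers, $\inf_{\mathcal H}\mathbb P_nh_-^2$ stays away from zero. As $\sup_{\mathcal H}|\mathbb G_nh|=O_P(1)$, the two bounds follow. The expansion follows from Taylor's formula, since $\max_jF(Y_j)=o_P(\sqrt n)$ and $\sup_{\mathcal H}|\mathbb P_nh^2-1|=o_P(1)$. □

**Lemma B2.** *Under Assumption 3, fix $g$. There is a compact interval $\Lambda_0$ such that the following holds almost surely, uniformly over all weights and all matrices $\theta_i$. For large $n$, $LR_n(\psi)\le-n$ if $\lambda\notin\Lambda_0$, and*
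$$n^{-1}LR_n(\psi)\le-\tfrac14\Big(\int|f_\psi-f^0|\Big)^2+o(1)\quad\text{if }\lambda\in\Lambda_0.$$
*Consequently, along any sequence with $LR_n(\psi)\ge0$, the parameter $\lambda$ tends to $0$ and the mixing distribution converges weakly to the true one.*

*Proof.* Let $\delta=1/(4g)$. The sets $\{\min_i|z-\theta_ix|\le\delta\}$ form a VC class, and each has probability at most $1/4$. Eventually, each of them contains at most half of the sample. Thus
$$n^{-1}\ln L(\psi)\le-\frac d2\ln v-\frac{\delta^2}{4v},$$
which gives the first claim.

For $\lambda\in\Lambda_0$, the functions $2\ln\{(f_\psi+f^0)/(2f^0)\}$ dominate $\ln(f_\psi/f^0)$ and have envelope $C(1+|z|^2)$. Proposition A1 and Pinsker's inequality give the second claim.

If $LR_n(\psi)\ge0$, it follows that $f_\psi\to f^0$ in $L^1$. Extract a subsequence on which $\lambda$ and the weights converge, and each $\theta_i$ either converges or diverges with a limiting direction. By Assumption 3, the diverging components tend to zero almost everywhere. The remaining ones represent $f^0$ in the limit, and identifiability concludes the proof. □

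The last lemma adapts the argument of Hartigan (1985). Let $M_n(T)$ be the supremum of $LR_n$ over the mixtures $(1-\epsilon)f^0+\epsilon\varphi_\theta$ with $|\theta|\le T$.

**Lemma B3.** *Suppose that Assumption 3 holds.*

*(i) If $T_n\to\infty$, then $M_n(T_n)\to\infty$ in probability.*

*(ii) If $X\equiv1$, then $\mathbb P\big(M_n(\sqrt{\ln n})\ge(\frac d2-\frac14)\ln\ln n\big)\to1$.*

*Proof.* Let $r_\theta=\varphi_\theta/f^0$ and $h_\theta=(r_\theta-1)/\|r_\theta-1\|_2$. These functions have moments of all orders. Given $w>0$, choose $\epsilon$ so that $\epsilon(r_\theta-1)=wh_\theta/\sqrt n$. In both applications below, $\epsilon\le1/2$ for large $n$. Since $\ln(1+t)\ge t-t^2/2-|t|^3$ for $t\ge-1/2$,
$$LR_n\ge w\,\mathbb G_nh_\theta-\tfrac12w^2\,\mathbb P_nh_\theta^2-w^3n^{-1/2}\,\mathbb P_n|h_\theta|^3.\tag{B.2}$$

(i) Let $\theta\to\infty$ along a ray. Then $r_\theta\to0$ almost surely while $\mathbb Er_\theta=1$, so $\|r_\theta\|_2\to\infty$. Hence $h_\theta\to0$ almost surely, and therefore weakly in $L^2$. For any $M$ we can thus select $M$ points whose functions $h_\theta$ have pairwise correlations at most $1/2$.

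Fix $w$. By the central limit theorem and Slepian's inequality, the limiting probability that $\mathbb G_nh_\theta\ge w$ at one of these points tends to one as $M\to\infty$. On that event, (B.2) is at least $w^2/2-o_P(1)$. As $w$ is arbitrary, (i) follows.

(ii) Let $t_n=\sqrt{\ln n}/\ln\ln n$. Use the points of the lattice $(\ln\ln n)\mathbb Z^d$ that satisfy $t_n/2\le|\theta|\le t_n$. There are $M=(\ln n)^{d/2-o(1)}$ of them.

Write $f^0=\varphi_0e^A$, where $\varphi_0$ is the standard normal density. The function $A$ is Lipschitz, so
$$\mathbb E[r_\theta r_{\theta'}]=e^{\theta^T\theta'}\,\mathbb E\,e^{-A(\theta+\theta'+\xi)}\asymp e^{\theta^T\theta'-A(\theta+\theta')}.$$
For distinct points of our set, this gives
$$|\langle h_\theta,h_{\theta'}\rangle|\le Ce^{-|\theta-\theta'|^2/2+C|\theta-\theta'|}+Ce^{-t_n^2/5}=o(1/M).$$
The covariance matrix of $(h_\theta)$ thus tends to the identity in operator norm. Moreover, $\mathbb E|h_\theta|^6\le e^{Ct_n^2}=n^{o(1)}$.

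By Proposition A3 and Slepian's inequality, $\max_\theta\mathbb G_nh_\theta\ge(1-o_P(1))\sqrt{2\ln M}$. Chebyshev's inequality and a union bound give $\mathbb P_nh_\theta^2=1+o_P(1)$ and $\mathbb P_n|h_\theta|^3\le n^{o(1)}+o_P(1)$, uniformly over the $M$ points. Apply (B.2) with $w^2=(d-\frac14)\ln\ln n$ to conclude. □

## Appendix C. Proof of Proposition 1

**Step 1: the symmetric case.**
After a translation and a rotation, $\theta_2^0=-\theta_1^0=(\mu,0,\dots,0)^T$ with $\mu>0$. Let $u=I^{-1}e_\lambda$. Consider the reflections of the coordinates of $z$, the first one being combined with an exchange of labels. They act orthogonally on $\eta$, fix $\eta^0$ and $e_\lambda$, and commute with $I$. Hence they fix $u$. Along $\eta^0+tu$ we therefore have
$$m_\eta(z)=A(t)\cosh(h(t)z_1)\,e^{-|z|^2/(2v(t))},\qquad h(0)=\mu.$$
With $w(z)=z_1\tanh(\mu z_1)$, differentiation at $t=0$ gives
$$u^Ts=\text{const}+h'(0)\,w+u_\lambda|z|^2/2,\qquad u_\lambda=e_\lambda^TI^{-1}e_\lambda>0.$$

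Both $1$ and $w=(\tau_2-\tau_1)z_1$ are linear combinations of the coordinates of $s$ other than $\lambda$. Since $\mathbb E[(u^Ts)s]=e_\lambda$, they are orthogonal to $u^Ts$. Thus
$$h'(0)\operatorname{Var}(w)=-\tfrac12u_\lambda\operatorname{Cov}(w,Z_1^2)<0,$$
because $w$ and $Z_1^2$ are strictly increasing functions of $|Z_1|$. Finally,
$$\kappa=b^Tu=\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}\mathbb E\ln\big(1+e^{-2h(t)|Z_1|}\big)>0.$$

**Step 2: reduction to one coordinate in the separated case.**
Let $S=\nabla\gamma_U(\eta^0;Y)$ and $S^*=\nabla\gamma_{i^*(Y)}(\eta^0;Y)$. Then $s=\mathbb E[S\mid Y]$ and $b=\mathbb E[S-S^*]$. The coordinates of $S$ are $\mathbf 1_{U=i}$, $\mathbf 1_{U=i}\xi X^T$ and $(|\xi|^2-d)/2$. So $I_c=\mathbb E[SS^T]$ is block diagonal, with $\lambda$-entry $d/2$ and uniformly bounded inverse. Also,
$$0\preceq I_c-I=\mathbb E\operatorname{Var}(S\mid Y)\preceq\mathbb E[(S-S^*)(S-S^*)^T].$$

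Put $q_i=|Z-\theta_i^0X|^2/2$. The definition of $i^*$ gives $q_{i^*}\le q_U+C$. Hence $|S-S^*|\le C(1+|\xi|^2)\mathbf 1_{i^*\ne U}$. By Hölder's inequality, $|b|+\|I_c-I\|\le C\alpha^{3/4}$. Since $\alpha\to0$ as $\Delta\to\infty$,
$$\kappa=\frac2d\,b_\lambda+O(\alpha^{3/2}),\qquad b_\lambda=\mathbb E[q_U-q_{i^*}].\tag{C.1}$$

**Step 3: evaluation of $b_\lambda$.**
Condition on $X=x$. Let $\mu_i=\theta_i^0x$, and let $\Delta_x\ge\Delta$ be the smallest distance between these means. Define $A_{il}=\{U=i,\ \gamma_l>\gamma_i\}$. For a pair $i\ne l$, put
$$\delta=|\mu_i-\mu_l|,\qquad t=\delta/2+\delta^{-1}\ln(\pi_i^0/\pi_l^0),\qquad t'=\delta-t.$$
Given $U=i$, we have $q_i-q_l=\delta N-\delta^2/2$ with $N$ standard normal, and $A_{il}$ is the event $N>t$.

Let $\phi$ be the density of $N$, and $\mathcal R(t)=\mathbb P(N>t)/\phi(t)$. Then $p_{il}:=\pi_i^0\phi(t)=\pi_l^0\phi(t')\asymp e^{-\delta^2/8}$. The expansion $\mathcal R(t)=t^{-1}-t^{-3}+O(t^{-5})$ gives
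$$\mathcal R(t)+\mathcal R(t')=4\delta^{-1}-16\delta^{-3}+O(\delta^{-5}).$$
Therefore
$$\mathbb P(A_{il})+\mathbb P(A_{li})=p_{il}\{\mathcal R(t)+\mathcal R(t')\}=\frac{4p_{il}}\delta\big(1+O(\delta^{-2})\big),$$
$$\mathbb E[(q_i-q_l)(\mathbf 1_{A_{il}}-\mathbf 1_{A_{li}})]=p_{il}\Big\{2\delta-\frac{\delta^2}2\big(\mathcal R(t)+\mathcal R(t')\big)\Big\}=\frac{8p_{il}}\delta\big(1+O(\delta^{-2})\big).$$

Summing over pairs gives the conditional values of $\alpha$ and $b_\lambda$, up to errors supported on the intersections $A_{il}\cap A_{im}$ with $l\ne m$. To bound these, put $u=\mu_l-\mu_i$, $u'=\mu_m-\mu_i$ and $\Sigma=|u|^2+|u'|^2\ge2\Delta_x^2$. On the intersection, $\xi^T(u+u')\ge\Sigma/2-C$. Moreover $|u+u'|^2\le2\Sigma-\Delta_x^2$. The intersection thus has probability at most
$$C\exp\Big(-\frac{\Sigma^2}{8(2\Sigma-\Delta_x^2)}\Big)\le Ce^{-\Delta_x^2/6}.$$
On $A_{il}$ we have $|q_i-q_l|\le C+|\xi|^2/2$. By Hölder's inequality, the errors are $O(e^{-\Delta_x^2/7})$. This is negligible compared with the contribution of the closest pair, which has order $e^{-\Delta_x^2/8}/\Delta_x$.

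Integrating over $x$ gives $b_\lambda=(2+o(1))\alpha$. By (C.1), $\kappa=(4/d+o(1))\alpha$.

**Step 4: no underestimation.**
Given $X=x$, let $r$ be the median of $|\xi|$. Each ball of radius $r$ centred at some $\mu_i$ has $f^0$-mass at least $\pi_-/2$.

Consider a mixture $f_\psi$ with fewer than $k$ components. If its variance exceeds a suitable constant, every ball of radius $r$ has $f_\psi$-mass at most $\pi_-/4$. Otherwise, take a point $\mu_i$ at distance at least $\Delta/2$ from all the means of $f_\psi$. For large $\Delta$, its ball has $f_\psi$-mass at most $\pi_-/4$. In both cases $\int|f_\psi-f^0|\ge\pi_-/2$. By Lemma B2,
$$\limsup_n n^{-1}LR_n(\hat\psi_g)\le-\pi_-^2/16\qquad(g<k).$$

On the other hand, $n^{-1}\{\ln L_{cc}(\hat\psi_k)-\ln L(\psi^0)\}\to-\mathbb E[Ent(\psi^0;Y)]$ almost surely. By Fano's inequality, this limit tends to zero with $\alpha$. Since $L_{cc}\le L_c\le L$, both criteria eventually prefer $k$ to every smaller order once $\Delta$ is large. □
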